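# How Many Particles Is a Logical Particle Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical particle is a sampled sequence of deterministic actions along which the initial state is integrated out exactly. Its accuracy depends on how each probabilistic action is encoded as a distribution over deterministic ones. This paper determines the worst-case accuracy of the best encoding, among those that keep the state variables and proceed one action at a time. Suppose that each of $T$ actions tosses at most one fair coin, no state ever has probability above $1/M$, and there are no observations. With $K\ge2$ deterministic outcomes per action, the minimax variance of a logical particle is $\Theta(\min\{1,\,1/K+T/M\})$. The main step is an explicit model with $M$ equally likely final states in which, after $O(M)$ actions, every encoding concentrates the logical particle almost entirely on one state. This holds with any number of outcomes, even when their probabilities depend on the state and on earlier outcomes. The matching encoding is tailored to the model, and its guarantee extends to observations.

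## 1 Introduction

A sampling-based filter estimates the probability of a query by averaging over simulated executions. Sequential Monte Carlo (SMC) simulates states. The SCAI algorithm of (Hajishirzi & Amir 2007) simulates only the deterministic outcomes of the actions, and then computes the probability of the query given those outcomes. One such *logical particle* stands for exponentially many state sequences, and its authors argue that it is at least as accurate as an ordinary particle. Their experiments mostly show an improvement by a factor of two or three.

This leaves open how large the improvement can be made. A transition model has many encodings as a distribution over deterministic actions. The improvement can be infinite under one encoding and absent under another (Example 2.3). A limit on the method must therefore hold for all encodings at once.

In this paper we prove two such limits and show that together they are tight. We consider $T$ actions whose transition probabilities are multiples of $1/q$, in a system where no state ever has probability above $1/M$. The following statements concern filtering without observations.

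- **The horizon limits the gain** (Section 3). There is a model with $q=2$ in which, after $O(M\log(2/\delta))$ actions, the logical particle determines the state with probability $1-\delta$ under every encoding. SCAI then improves on the per-sample variance of SMC by at most $\delta$, for every query. For general $T$, a variant forces variance $\Omega(\min\{1,T/M\})$ on some parity query.
- **The number of outcomes limits the gain** (Section 4.1). Suppose the last action records a uniform $q$-valued choice in the state, and is encoded with $K$ outcomes. Then the variance of some query falls by a factor of at most $(K-1)/(q-1)$.
- **Both limits can be met** (Section 4.2). Let $q$ be a prime power and $K$ a power of $q$. Every model has an encoding that reduces the variance of all queries by the factor $(K-1)/(q-1)$, up to an additive $T/(4M)$.

Thus, for $q$ a power of two, a logical particle is worth about $\min\{K/q,\,M/T\}$ ordinary particles in the worst case, and at least one. The third result also has a version with observations.

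Particles that represent sets of states also appear in (Zettlemoyer, Pasula, & Kaelbling 2007) and in the first-order extension of SCAI (Hajishirzi & Amir 2008). SCAI is a form of Rao-Blackwellization (Doucet *et al.* 2000). The variance saved by Rao-Blackwellization is analyzed in (Chopin 2004; Lindsten, Schön, & Olsson 2011) for a given choice of sampled variables. Our bounds range over all choices of the sampled deterministic actions.

An encoding whose outcome probabilities ignore the state and the history is known as a grand coupling. (Grimmett & Holmes 2021; 2025) study how many trajectories a grand coupling can keep apart forever, and bound this number using the largest stationary probability. (Luongo 2026) shows that for almost every positive transition matrix, every grand coupling eventually merges all trajectories. These statements concern infinite time. Our example forces merging within $O(M)$ steps, which is the smallest possible order, and it also covers encodings that are not couplings. We know of no earlier bound of this kind.

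The closest idea to our construction comes from avoidance couplings (Angel *et al.* 2013). They show that copies of a finite irreducible continuous-time chain cannot avoid each other under a Markovian coupling without simultaneous transitions. We build such asynchrony into a discrete-time model, at constant amortized cost. We also use polynomial fingerprints (see Kushilevitz & Nisan 1997), the Bhattacharyya error bound (Kailath 1967), orthogonal arrays (Rao 1947), and the coloring argument of (Lovász 1966). What we need from each is proved where it is used.

## 2 Encodings of Probabilistic Action Models

We separate the filtering problem from its description by deterministic actions. States are truth assignments to finitely many Boolean variables. A query $\varphi$ is identified with the set of states that satisfy it. Superscripts on random variables denote time.

**Definition 2.1** *A* task *of horizon $T$ consists of a prior $p_0$ and transition matrices $P_1,\dots,P_T$. Let $X^t$ be the state at time $t$ and $p_t$ its distribution.*

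- *The task is $q$-sided if all entries of all $P_t$ are multiples of $1/q$.*
- *The task is $M$-diffuse if $p_t(s)\le 1/M$ for all $s$ and all $0\le t\le T$.*

**Definition 2.2** *An* encoding *of a task specifies the following for each $t$.*

- *A finite set $D_t$ of deterministic action names. Each $z\in D_t$ maps every state $s$ to a state $s\cdot z$.*
- *For every history $h\in D_1\times\dots\times D_{t-1}$ and state $s$, a distribution $\pi_t(\cdot\mid h,s)$ on $D_t$ such that*

$$\sum_{z:\ s\cdot z=s'}\pi_t(z\mid h,s)=P_t(s,s')\quad\text{for all } s'. \tag{1}$$

*The* width *of the encoding is $\max_t|D_t|$. The encoding is* plain *if $\pi_t$ depends on neither $h$ nor $s$.*

The probabilistic action models of (Hajishirzi & Amir 2007) allow dependence on $s$ but not on $h$. Our lower bounds allow both, and our upper bound uses neither.

If $P_t(s,s\cdot z)=0$, then (1) gives $\pi_t(z\mid h,s)=0$ for all $h$, so redefining $s\cdot z$ changes nothing. We therefore assume that **$s\cdot z$ is always a possible successor of $s$.**

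An execution draws $X^0$ from $p_0$. At step $t$ it draws $Z^t$ from $\pi_t(\cdot\mid Z^{1:t-1},X^{t-1})$ and sets $X^t=X^{t-1}\cdot Z^t$. The logical particle is $Z=Z^{1:T}$, and $\nu_Z$ denotes the conditional distribution of $X^T$ given $Z$.

Without observations, SCAI averages $N$ independent copies of $\nu_Z(\varphi)$, and SMC averages $N$ independent copies of $\mathbf 1_\varphi(X^T)$. Both are unbiased. Their mean squared errors are $V_{\rm log}(\varphi)/N$ and $V_{\rm smc}(\varphi)/N$, where

$$V_{\rm log}(\varphi)=\operatorname{Var}\nu_Z(\varphi),\qquad V_{\rm smc}(\varphi)=p_T(\varphi)\bigl(1-p_T(\varphi)\bigr).$$

The original comparison uses KL-distance. For a query with $0<p_T(\varphi)<1$, a Taylor expansion and the central limit theorem show that $N$ times the KL-distance converges in distribution to $\frac{V}{2V_{\rm smc}}\chi^2_1$, where $V$ is the per-sample variance. So the two criteria give the same large-sample ratio.

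**Example 2.3 (coin)** *The state is a uniform bit $x$, and one action replaces it by a fair coin. The query is $x$. If the action is encoded as "set $x$" or "clear $x$" with equal probabilities, then $V_{\rm log}=V_{\rm smc}=1/4$. If it is encoded as "keep $x$" or "flip $x$", then $V_{\rm log}=0$.*

An encoding may not add state variables. Without some such restriction, all future noise could be stored in the initial state, as in (Ng & Jordan 2000), and sampling would simply be replaced by exact inference.

## 3 Collapsing Logical Particles

In this section we construct a task that no encoding can repair in the manner of Example 2.3. An encoding keeps two states apart by correlating their coins. It cannot do so freely when they toss at different times. Our task therefore lets the time of each toss depend on a fingerprint of the state. Long fingerprints are expensive, so a recursive schedule uses them rarely.

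Fix integers $n\ge0$ and $W\ge1$, and let $0<\delta<1$. The state consists of:

- a register $w$ with $W$ values, which never changes;
- digits $x_1,\dots,x_n$, each with four values;
- a scratch digit $y$ and a scratch register $u$.

A state is *clean* if $u=0$ and $y=0$. The prior is uniform on the $W4^n$ clean states. A *$j$-cell* is the set of all clean states with given values of $w,x_{j+1},\dots,x_n$. A $0$-cell is a single state, a $j$-cell is a union of four $(j-1)$-cells, and there are $W$ $n$-cells.

For $1\le j\le n$, let $b_j$ be the least integer with $2^{b_j}\ge 8j^3$, and let $F_j$ be the field with $2^{b_j}$ elements. Identify the four digit values with four elements of $F_j$. The register $u$ has $b_n$ bits, and we read its first $b_j$ bits as an element of $F_j$. The *slot* of a state at level $j$ is

$$\Bigl(u,\ \sum_{i=1}^{j}x_iu^{i-1}\Bigr)\in F_j\times F_j .$$

The task is the action sequence Collapse in Figure 1.

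> **PROCEDURE Refresh($j$)**
> 1. In $b_j$ steps, set the first $b_j$ bits of $u$ by fair coins.
> 2. For each $a\in F_j\times F_j$, in a fixed order, take two steps. If the slot of the state is $a$, they set the two bits of $y$ by fair coins. Otherwise they do nothing.
> 3. In one step, set $x_j\leftarrow y$ and reset $u$ and $y$ to $0$.
>
> **PROCEDURE Sweep($j$)**
> 1. If $j=0$, take no steps.
> 2. Otherwise run Refresh($j$), Sweep($j-1$), Refresh($j$), Sweep($j-1$).
>
> **PROCEDURE Collapse**
> 1. For $j=1,\dots,n$, run *stage $j$*: repeat Sweep($j$) exactly $m_j=\lceil 200\cdot2^j\ln(3\cdot 2^{n-j+1}/\delta)\rceil$ times.

Figure 1: The action sequence. Each step tosses at most one fair coin.

We analyze Refresh first, then Sweep, and then the whole sequence. Throughout this section the encoding is arbitrary and fixed.

### 3.1 Refreshing a Digit

Consider a block $B$ of consecutive steps and a history $h$ preceding it. Write $\Lambda_s(z)$ for the probability that the block produces the outcome sequence $z$ when it starts in state $s$. Write $s\cdot z$ for the resulting state. All bounds below hold for every $h$ and every occurrence of the block, so we omit both from the notation.

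The distributions $\Lambda_s$ and $\Lambda_{s'}$ need not agree. The first lemma says that either they are far apart, or the two states receive the same new digit about a quarter of the time at least.

**Lemma 3.1** *Let $s\ne s'$ lie in the same $j$-cell, and consider the block Refresh($j$). Let $\eta$ be the total variation distance between $\Lambda_s$ and $\Lambda_{s'}$. Let $E$ be the set of $z$ for which $s\cdot z$ and $s'\cdot z$ lie in the same $(j-1)$-cell. With $\varepsilon_j=1/(8j^2)$,*

$$\sum_{z\in E}\min\{\Lambda_s(z),\Lambda_{s'}(z)\}\ \ge\ \frac{1-\varepsilon_j}{4}-\frac{9\eta}{4}.$$

PROOF Every $z$ drives both states along possible trajectories. It therefore assigns each of them a slot and a new digit, and $E$ is the event that the new digits agree. Let $A$ be the event that the slot of $s$ is later than the slot of $s'$, and let $A'$ be the event that it is earlier. Both events are determined by the outcomes in line 1.

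The two states differ in $x_1,\dots,x_j$. If their slots are equal, then the value $u$ drawn by $s$ is a root of a fixed nonzero polynomial of degree less than $j$. Under $\Lambda_s$ this value is uniform, by (1). Hence

$$\Lambda_s(A)+\Lambda_s(A')\ge1-j/2^{b_j}\ge1-\varepsilon_j .$$

Under $\Lambda_s$, condition on all outcomes before the slot of $s$. On $A$, the new digit of $s'$ is already fixed, while by (1) the new digit of $s$ is still uniform. Thus $\Lambda_s(E\cap A)=\Lambda_s(A)/4$. By symmetry,

$$\Lambda_{s'}(E\cap A')=\Lambda_{s'}(A')/4\ge(\Lambda_s(A')-\eta)/4 .$$

On any event, the measure $\min\{\Lambda_s,\Lambda_{s'}\}$ falls short of each of $\Lambda_s$ and $\Lambda_{s'}$ by at most $\eta$. Apply this to the disjoint events $E\cap A$ and $E\cap A'$. Their total measure is at least $(1-\varepsilon_j-\eta)/4-2\eta$. ■

### 3.2 Merging Two States

A logical particle loses its uncertainty between two states if they merge, or if its outcomes reveal which of them is the true one. One quantity accounts for both. Define the *separation* of $s$ and $s'$ over a block $B$ by

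$$\operatorname{Sep}_B(s,s')=\sum_{z:\ s\cdot z\ne s'\cdot z}\sqrt{\Lambda_s(z)\Lambda_{s'}(z)} .$$

It is at most $1$ by the Cauchy-Schwarz inequality, and it is $0$ when $s=s'$. If $B$ is followed by $B'$, then

$$\operatorname{Sep}_{BB'}(s,s')=\sum_{z}\sqrt{\Lambda_s(z)\Lambda_{s'}(z)}\ \operatorname{Sep}_{B'}(s\cdot z,\,s'\cdot z), \tag{2}$$

where $z$ ranges over the outcomes of $B$ and is appended to the history of $B'$. Merged pairs contribute zero. Consequently, upper bounds on separation within a $j$-cell multiply over consecutive blocks that preserve $j$-cells. The blocks Refresh($i$) and Sweep($i$) preserve $j$-cells whenever $i\le j$.

**Lemma 3.2** *If $s$ and $s'$ lie in the same $j$-cell, then*

$$\operatorname{Sep}_{{\rm Sweep}(j)}(s,s')\le1-\frac{2^{-j}}{200}.$$

PROOF Define

$$d_0=\frac1{100},\qquad d_j=\frac{d_{j-1}}2\,\bigl(1-\varepsilon_j-13d_{j-1}\bigr).$$

Then $0<d_j\le2^{-j}/100$, so $\sum_{j\ge1}(\varepsilon_j+13d_{j-1})\le\pi^2/48+0.26<1/2$. Since $\prod_i(1-a_i)\ge1-\sum_i a_i$ for $a_i\in[0,1]$, we get $d_j\ge2^{-j}/200$.

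We show by induction that the separation is at most $1-d_j$. For $j=0$ the two states are equal. Let $j\ge1$ and $d=d_{j-1}$, and let $H$ be the block consisting of Refresh($j$) followed by Sweep($j-1$). Take $s\ne s'$, and define $\Lambda_s,\Lambda_{s'},\eta,E$ for Refresh($j$) as in Lemma 3.1.

The sums of $\min\{\Lambda_s,\Lambda_{s'}\}$ and of $\max\{\Lambda_s,\Lambda_{s'}\}$ are $1-\eta$ and $1+\eta$. By Cauchy-Schwarz,

$$\sum_z\sqrt{\Lambda_s(z)\Lambda_{s'}(z)}\le\sqrt{1-\eta^2}\le1-\eta^2/2 .$$

For $z\in E$, the induction hypothesis bounds the separation over Sweep($j-1$) by $1-d$. Equation (2) and Lemma 3.1 give

$$\begin{aligned}
\operatorname{Sep}_H(s,s')&\le 1-\frac{\eta^2}2-d\sum_{z\in E}\sqrt{\Lambda_s(z)\Lambda_{s'}(z)}\\
&\le1-\frac{d(1-\varepsilon_j)}4+\Bigl(\frac{9d\eta}4-\frac{\eta^2}2\Bigr).
\end{aligned}$$

The last bracket is at most $81d^2/32\le3d^2$ for every $\eta$. Thus $\operatorname{Sep}_H\le1-e$ within $j$-cells, where $e=d(1-\varepsilon_j)/4-3d^2$ lies in $(0,d/4]$. Sweep($j$) consists of two copies of $H$, so its separation is at most

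$$(1-e)^2\le1-\frac{d(1-\varepsilon_j)}2+6d^2+\frac{d^2}{16}\le1-d_j.\qquad ■$$

### 3.3 Collapse and Accuracy

**Collapse** A union bound over all pairs of states would lose a logarithmic factor in the horizon. The stages of Collapse avoid this loss, because each stage has to deal with only four candidates per cell.

**Theorem 3.3** *The task Collapse is $2$-sided and $W4^n$-diffuse, and its final state is uniform on $W4^n$ states. It has $2n+\lceil\log_2W\rceil+O(\log(n+2))$ variables and horizon $T\le C4^n\ln(2/\delta)$, for an absolute constant $C$. For every encoding there is a set $\Gamma(Z)$ of at most $W$ states, determined by the logical particle, such that*

$$\Pr[X^T\in\Gamma(Z)]\ge1-\delta .$$

PROOF *Diffuseness.* In line 2 of Refresh exactly one slot matches the state. So $y$ ends up uniform and independent of $(w,x_1,\dots,x_n)$. Hence $(w,x_1,\dots,x_n)$ is uniform after every step, and the final state is clean. The number of variables follows from $b_n=O(\log(n+2))$.

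*Horizon.* Refresh($j$) has $\rho_j=b_j+2\cdot4^{b_j}+1=O(j^6)$ steps. The length of Sweep($j$) satisfies $\ell_0=0$ and $\ell_j=2(\ell_{j-1}+\rho_j)$. Therefore

$$\ell_j=2^{j+1}\sum_{i=1}^j2^{-i}\rho_i=O(2^j).$$

It follows that

$$T=\sum_{j=1}^nm_j\ell_j=O\Bigl(\sum_{j=1}^n4^j\bigl(n-j+1+\ln(3/\delta)\bigr)\Bigr)=O\bigl(4^n\ln(2/\delta)\bigr).$$

*Guessing the state.* Let $\delta_j=\delta\,2^{-(n-j+1)}$. By Lemma 3.2 and (2), two states of one $j$-cell have separation at most

$$\exp(-m_j2^{-j}/200)\le\delta_j/3$$

over stage $j$.

After stage $j$ we name one *guess* in every $j$-cell, as a function of the history. We say that stage $j$ *succeeds* if the true state is then the guess of its own $j$-cell. For $j=0$, each cell is its own guess, and success is certain.

For $j\ge1$, take a $j$-cell and let $s_1,\dots,s_4$ be the guesses of its four subcells. Let $z$ be the outcome sequence of stage $j$. The new guess is $s_k\cdot z$, where $k$ is the first index that maximizes $\Lambda_{s_k}(z)$.

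Condition on the history and the state after stage $j-1$, and suppose that this stage succeeded. The true state is then some $s_i$, and $z$ has distribution $\Lambda_{s_i}$. Stage $j$ fails only if some $k\neq i$ has $s_k\cdot z\ne s_i\cdot z$ and $\Lambda_{s_k}(z)\ge\Lambda_{s_i}(z)$. For such $z$ we have $\Lambda_{s_i}(z)\le\sqrt{\Lambda_{s_i}(z)\Lambda_{s_k}(z)}$. The conditional probability of failure is therefore at most

$$\sum_{k\ne i}\operatorname{Sep}_{{\rm stage}\ j}(s_i,s_k)\le\delta_j .$$

All stages succeed with probability at least $1-\sum_j\delta_j\ge1-\delta$. Let $\Gamma(Z)$ consist of the guesses of the $W$ $n$-cells. ■

**Accuracy** With $W=1$, the logical particle has become an ordinary particle up to error $\delta$.

**Corollary 3.4** *For $M=4^n$, there is a $2$-sided, $M$-diffuse task of horizon $O(M\ln(2/\delta))$ such that every encoding and every query satisfy $V_{\rm log}(\varphi)\ge V_{\rm smc}(\varphi)-\delta$.*

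PROOF Take $W=1$, and let $g(Z)$ be the single guess. The law of total variance gives

$$V_{\rm smc}(\varphi)-V_{\rm log}(\varphi)=\mathbb E\operatorname{Var}\bigl(\mathbf 1_\varphi(X^T)\mid Z\bigr)\le\mathbb E\bigl(\mathbf 1_\varphi(X^T)-\mathbf 1_\varphi(g(Z))\bigr)^2\le\delta.\quad ■$$

Larger values of $W$ give a bound for every horizon.

**Corollary 3.5** *There is an absolute $c>0$ with the following property. For all integers $M,T\ge1$ there is a $2$-sided, $M$-diffuse task of horizon $T$ such that every encoding has*

$$V_{\rm log}(\varphi)\ge c\min\{1,T/M\}$$

*for some query $\varphi$ that is a parity of state variables.*

PROOF Take $\delta=1/8$. Collapse then has length at most $C_14^n$ for a constant $C_1\ge1$, and it has length $0$ when $n=0$. Let $n\ge0$ be the largest integer with $4^n\le\min\{M,(T-1)/C_1\}$, or $n=0$ if there is none. Then $4^n\ge\min\{M,T\}/(8C_1)$. Put $W=\lceil M/4^n\rceil\le2M/4^n$.

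Run Collapse, toss one fresh bit, and add idle steps up to horizon $T$. The final state is uniform on $2W4^n$ states, so $\|p_T\|_2^2\le1/(2W)$.

Apply the remaining deterministic actions to $\Gamma$. The result is a set of at most $W$ states, determined by $Z$, whose expected $\nu_Z$-mass is at least $7/8$. By the Cauchy-Schwarz and Jensen inequalities, $\mathbb E\|\nu_Z\|_2^2\ge49/(64W)$. Since $\mathbb E\nu_Z=p_T$,

$$\mathbb E\|\nu_Z-p_T\|_2^2\ge\frac{49}{64W}-\frac1{2W}\ge\frac1{4W}.$$

By Parseval's identity, the average of $(\nu_Z(\varphi)-p_T(\varphi))^2$ over the parities $\varphi$ of all subsets of the variables is $\frac14\|\nu_Z-p_T\|_2^2$. So some parity has

$$V_{\rm log}(\varphi)\ge\frac1{16W}\ge\frac{\min\{M,T\}}{256\,C_1M}.\qquad ■$$

## 4 Choosing the Deterministic Actions

In this section we bound the gain available at width $K$. We then construct an encoding that meets this bound and the bound of Section 3 simultaneously.

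### 4.1 A Limit Set by the Width

Call the last step of a task *$q$-recording* if every state in the support of $p_{T-1}$ has $q$ equally likely successors, and no two such states share a successor. An example is an action that writes a uniform $q$-valued result into a fresh variable.

**Theorem 4.1** *Suppose the last step of a task is $q$-recording, and let $1\le r<q$ be an integer. For every encoding of width at most $K$, there is a query of probability $r/q$ with*

$$V_{\rm log}(\varphi)\ge\frac{q-r}{K-r}\,V_{\rm smc}(\varphi).$$

PROOF Necessarily $q\le|D_T|\le K$. Let $J$ consist of the $r$ most probable values of $Z^T$, so that $\omega=\Pr[Z^T\in J]\ge r/K$. For each $s$ in the support of $p_{T-1}$, choose exactly $r$ successors, including $s\cdot z$ for every $z\in J$. Let $\varphi$ be the union of these choices. Its probability is $p=r/q$.

If $Z^T\in J$, then $\nu_Z(\varphi)=1$. Hence $\omega\le p<1$, and the covariance of $\nu_Z(\varphi)$ with $\mathbf 1[Z^T\in J]$ is $\omega(1-p)$. By Cauchy-Schwarz,

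$$V_{\rm log}(\varphi)\ge\frac{\omega^2(1-p)^2}{\omega(1-\omega)}\ge\frac{r(1-p)^2}{K-r}=\frac{q-r}{K-r}\,p(1-p).\qquad ■$$

### 4.2 An Encoding That Meets Both Limits

We now allow observations $o=o^{0:T}$, given as formulae that hold at the respective times, with $P(o)>0$.

With observations, logical particles need weights. The unweighted average in Theorem 3.2 of (Hajishirzi & Amir 2007) is not consistent in general. For example, let $x$ be a uniform bit, let one action set or clear $y$ with equal probabilities, and observe $x\vee y$. The posterior probability of $y$ is $2/3$, but the unweighted average tends to $1/2$. We therefore use the standard importance-weighted estimate

$$\widehat P_N(\varphi)=\frac{\sum_{i=1}^NP(\varphi,o\mid Z_i)}{\sum_{i=1}^NP(o\mid Z_i)}, \tag{3}$$

where the $Z_i$ are drawn independently and without regard to $o$. Without observations this is SCAI. The same estimate with ordinary particles has asymptotic variance $\bar p(1-\bar p)/P(o)$, where $\bar p=P(\varphi\mid o)$.

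**Theorem 4.2** *Let $q$ be a prime power, let $K=q^k$ with $k\ge1$, and let $L=(K-1)/(q-1)$. Consider any $q$-sided, $M$-diffuse task of horizon $T$.*

*(a) There is a plain encoding of width $K$ such that, for all queries,*

$$V_{\rm log}(\varphi)\le\frac{V_{\rm smc}(\varphi)}{L}+\frac{T}{4M}.$$

*(b) Given observations $o$, there is a plain encoding of width $K$ such that, for all queries, $\sqrt N(\widehat P_N(\varphi)-\bar p)$ converges to a centered normal distribution with variance at most*

$$\frac1{P(o)}\Bigl(\frac{\bar p(1-\bar p)}{L}+\frac TM\Bigr).$$

PROOF Add an absorbing state $\bot$, entered as soon as an observation is violated, possibly at time $0$. Call all other states *live*. In this proof $X^t$ and $p_t$ refer to the modified chain. We still have $p_t(s)\le1/M$ for live $s$, and $\Pr[X^T\ne\bot]=P(o)$. In part (a), $\bot$ is never entered.

Since the task is $q$-sided, step $t$ sends $s$ to $g_t(s,U)$ for some function $g_t$ and a uniform $U\in\mathbb F_q$. Here $g_t$ performs the original transition and then checks the observation. The construction below therefore also encodes the original task.

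*The encoding.* Choose vectors $v_1,\dots,v_L\in\mathbb F_q^k$, one spanning each line through the origin. For uniform $z\in\mathbb F_q^k$, the values $\langle v_i,z\rangle$ are uniform and pairwise independent. At step $t$, give each state a *color* $c_t(s)\in\{1,\dots,L\}$ and a *shift* $\beta_t(s)\in\mathbb F_q$. Let $Z^t$ be uniform on $D_t=\mathbb F_q^k$, and put

$$s\cdot z=g_t\bigl(s,\ \langle v_{c_t(s)},z\rangle+\beta_t(s)\bigr).$$

This satisfies (1) for all colors and shifts.

Let $\mu_t$ be the distribution of $X^t$ given $Z^{1:t}$. Let $\tilde X$ be a second execution with an independent initial state and the same $Z$. Define

$$Q_t(s,s')=\mathbb E[\mu_t(s)\mu_t(s')]=\Pr[X^t=s,\ \tilde X^t=s'].$$

This matrix is nonnegative and symmetric, and its row sums are $p_t$. It depends only on the colors and shifts of the first $t$ steps.

*The colors.* Choose $c_t$ to minimize the total $Q_{t-1}$-weight of pairs of distinct states with equal colors, breaking ties by a fixed rule. Recoloring a single state cannot reduce this weight. Hence, for every $s$,

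$$\sum_{s'\ne s:\ c_t(s')=c_t(s)}Q_{t-1}(s,s')\le\frac1L\sum_{s'\ne s}Q_{t-1}(s,s')\le\frac{p_{t-1}(s)}L. \tag{4}$$

*The shifts.* Let $\tau$ be the first time at which $X^t=\tilde X^t\ne\bot$, with $\tau=\infty$ if there is none. We claim that the shifts can be chosen so that

$$\Pr[\tau<T,\ X^T\ne\bot]\le P(o)\,T/M. \tag{5}$$

Draw all shifts independently and uniformly. Then $c_t$ is a function of the shifts before step $t$. Condition on those shifts, on both initial states, and on $Z^{1:t}$. The two executions pass uniform values to $g_t$, and these values are independent when $X^{t-1}\ne\tilde X^{t-1}$.

Averaged over the shifts, the two executions are therefore independent copies of the chain until they meet, and they move together afterwards. In particular, $\Pr[\tau=t,X^t=s]\le p_t(s)^2\le p_t(s)/M$ for live $s$. So the average of the left side of (5) is at most

$$\sum_{t=0}^{T-1}\ \sum_{s\ne\bot}\frac{p_t(s)}M\Pr[X^T\ne\bot\mid X^t=s]=\frac{T\,P(o)}M .$$

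Fix shifts that satisfy (5), together with their colors. These choices do not depend on the query.

*The variance.* Let $G$ be any real function of the final state. Let $G_t(s)$ be the expected value of $G(X^T)$ when the chain is in state $s$ at time $t$. Define

$$\xi_{t,s}=G_t(s\cdot Z^t)-G_{t-1}(s),\qquad\sigma_t^2(s)=\mathbb E\,\xi_{t,s}^2 .$$

The variables $\xi_{t,s}$ have mean zero and are independent of $\mu_{t-1}$. The martingale $\sum_s\mu_t(s)G_t(s)$ starts at a constant and ends at $\mathbb E[G(X^T)\mid Z]$. Its increments are $\sum_s\mu_{t-1}(s)\xi_{t,s}$. Therefore

$$\operatorname{Var}\mathbb E[G(X^T)\mid Z]=\sum_{t=1}^T\sum_{s,s'}Q_{t-1}(s,s')\,\mathbb E[\xi_{t,s}\xi_{t,s'}].$$

The last expectation is $0$ for states of different colors. For states of equal colors it is at most $(\sigma_t^2(s)+\sigma_t^2(s'))/2$. By (4) and the symmetry of $Q_{t-1}$, the variance is at most

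$$\frac1L\sum_{t,s}p_{t-1}(s)\sigma_t^2(s)+\sum_{t,s}Q_{t-1}(s,s)\sigma_t^2(s). \tag{6}$$

Now $Y_t=G_t(X^t)$ is a martingale with respect to $(X^0,\tilde X^0,Z^{1:t})$. The first sum in (6) equals $\sum_t\mathbb E(Y_t-Y_{t-1})^2$, which is at most $\operatorname{Var}G(X^T)$.

For the second sum, note that the executions agree from time $\tau$ on, and that $\sigma^2_t(\bot)=0$. So this sum equals

$$\sum_t\mathbb E\bigl[\mathbf 1[\tau<t]\,(Y_t-Y_{t-1})^2\bigr]=\mathbb E\bigl[\mathbf 1[\tau<T]\,(Y_T-Y_\tau)^2\bigr].$$

On $\{\tau<T\}$, $Y_\tau$ is the conditional mean of $Y_T$ at time $\tau$. Replacing it by a constant $a$ can only increase the expectation. Thus, for every $a$,

$$\operatorname{Var}\mathbb E[G(X^T)\mid Z]\le\frac{\operatorname{Var}G(X^T)}L+\mathbb E\bigl[\mathbf 1[\tau<T]\,(G(X^T)-a)^2\bigr]. \tag{7}$$

For (a), take $G=\mathbf 1_\varphi$ and $a=1/2$, and use (5) with $P(o)=1$.

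For (b), take $G=\mathbf 1_\varphi-\bar p$ on live states, $G(\bot)=0$, and $a=0$. Then $G(X^T)$ has mean $0$ and variance $P(o)\bar p(1-\bar p)$, and $|G|\le1$. By (5), the right side of (7) is at most $P(o)\bigl(\bar p(1-\bar p)/L+T/M\bigr)$. The error of (3) is the sample mean of $\mathbb E[G(X^T)\mid Z_i]$ divided by the sample mean of $P(o\mid Z_i)$. The latter tends to $P(o)$, and the central limit theorem completes the proof. ■

### 4.3 Optimality and Complexity

**Optimality** Theorem 4.1 with $r=1$ shows that the coefficient $1/L$ in Theorem 4.2(a) cannot be reduced at all. Conversely, Theorem 4.2(a) with $K\to\infty$ shows that the horizon in Corollary 3.4 has the right order for fixed $\delta<1/4$. Indeed, the conclusion of that corollary, for a query of probability $1/2$, requires $T\ge(1-4\delta)M$.

To combine the results, define

$$V^*(q,K,M,T)=\sup_{\rm task}\ \inf_{\rm encoding}\ \max_\varphi V_{\rm log}(\varphi).$$

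The supremum is over $q$-sided, $M$-diffuse tasks of horizon $T$ without observations. The infimum is over encodings of width at most $K$.

**Theorem 4.3** *There is an absolute $c'>0$ with the following property. If $q\ge2$ is a power of two, $K\ge q$ is a power of $q$, and $M,T\ge1$ are integers, then*

$$c'\min\Bigl\{1,\ \frac qK+\frac TM\Bigr\}\ \le\ V^*(q,K,M,T)\ \le\ \frac14\min\Bigl\{1,\ \frac qK+\frac TM\Bigr\}.$$

*For $q=2$, the same order holds for every integer $K\ge2$.*

PROOF The upper bound follows from Theorem 4.2(a), since $V_{\rm log}\le V_{\rm smc}\le1/4$ and $1/L\le q/K$.

For the lower bound, start with a register that is uniform on $M$ values. Idle for $T-1$ steps, and then write a uniform $q$-valued result into a fresh variable. Theorem 4.1 with $r=q/2$ gives $V^*\ge q/(8K)$. A $2$-sided task is also $q$-sided, so Corollary 3.5 gives $V^*\ge c\min\{1,T/M\}$. Averaging the two bounds proves the claim.

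Neither lower bound needs $K$ to be a power of $q$. For $q=2$, rounding $K$ down to a power of two changes the upper bound by a factor of at most two. ■

The upper bound is attained by plain encodings. So outcome probabilities that depend on the state or on the history improve the worst case by at most a constant factor.

**Complexity** Our results count samples. The encoding of Theorem 4.2 is built from tables indexed by pairs of states, and we do not claim that it admits efficient regression. It also depends on the task. The next proposition shows that this dependence cannot be dropped.

**Proposition 4.4** *Let the state be $(x,y)\in\{0,1\}^n\times\{0,1\}$. Fix any $K<n$ deterministic actions that encode "set $y$ by a fair coin", and let $m=n-K$. There are a prior and a deterministic action such that $m$ rounds of the toss followed by this action form a $2^m$-diffuse task in which $X^T$ is a function of $Z$.*

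PROOF Each $x$ has a *type* in $\{0,1\}^K$, listing the values of $y$ that the $K$ deterministic actions produce from $(x,0)$. Some $2^m$ values of $x$ share a type. Label them by the $m$-bit strings, and let the prior be uniform on them with $y=0$. Let the deterministic action drop the oldest bit of the label, append $y$, and reset $y$ to $0$.

The label stays uniform, so the task is $2^m$-diffuse. The final label consists of the $m$ tossed bits. Each of these is determined by the sampled outcome, because all labeled values have the same type. ■

## 5 Conclusion and Future Work

We determined, up to a constant factor, how far the choice of deterministic actions can improve the worst-case accuracy of logical particles for fair-coin actions and their $2^i$-sided analogues. With $K$ outcomes per action, the gain is limited to $(K-1)/(q-1)$. However many outcomes are allowed, some tasks limit it to $O(1+M/T)$. A plain encoding tailored to the task meets both limits.

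One limitation is that the constant in Theorem 3.3 is large, and we have not tried to reduce it. Another is that Theorem 4.2 needs transition probabilities with a common prime-power denominator, and its bound with observations concerns filters without resampling.

Several questions remain. One is whether the gain of Theorem 4.2 can be kept while the regressed formulae have small treewidth. Another is how the term $T/M$ changes when an encoding may add a bounded number of state variables. A third is the minimax rate with observations and resampling.
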